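# Merging Cells Can Provably Be Harmful for Quality-Diversity Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quality-Diversity algorithm MAP-Elites matches the greedy approximation ratios for size-constrained monotone submodular maximization and for set cover, provided that every behavior value has its own cell. In practice, neighboring values share a cell. We study how far the two guarantees extend when each cell contains a constant number $g\ge2$ of values, under bit-wise mutation and strict selection.

For submodular maximization, with a sufficiently large budget and the empty set among the initial solutions, we determine the trade-off between time and approximation. Let $\rho(\theta)=1/2$ for $\theta\le1/2$ and $\rho(\theta)=1-\theta e^{1-2\theta}$ for $1/2\le\theta\le1$. For integers $2\le r\le g$, any fixed ratio strictly between $\rho((r-1)/g)$ and $\rho(r/g)$ takes worst-case expected time $\Theta(n^{r+1})$.

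For set cover with the usual penalty objective, the guarantee disappears already at $g=2$. We give instances on which, from random initialization and with high probability, MAP-Elites keeps an exponentially bad ratio for a time exponential in the number of elements, while $(\mu+1)$-EA finds the optimum in polynomial time.

## 1 Introduction

Quality-Diversity (QD) algorithms are Evolutionary Algorithms (EAs) that look for good solutions throughout a space of behaviors. The best known one, MAP-Elites [Mouret and Clune, 2015; Cully et al., 2015], divides this space into cells and keeps one solution per cell. The user chooses the resolution, and usually lets many behavior values share a cell to save memory and evaluations.

Qian et al. [2024] explained why such an archive helps even when only one good solution is wanted. For size-constrained maximization of a monotone function with submodularity ratio $\gamma$, they proved that MAP-Elites reaches the ratio $1-e^{-\gamma}$ in expected polynomial time. For set cover with $m$ elements, it reaches $\ln m+1$. On both problems, $(\mu+1)$-EA can need exponential expected time. These ratios are essentially optimal, but the proofs use the finest possible archive, in which every intermediate solution of the greedy algorithm has its own cell.

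Less is known about coarser archives. The closest work is that of Bossek and Sudholt [2023], who let a cell contain $g$ consecutive values of the number of 1-bits. For constant $g\ge2$, they bounded the expected time to occupy all cells by $O(n^{g+1})$ and showed that this is tight on OneMax. Their $(1-1/e)$-approximation for submodular functions is for $g=1$. Nikfarjam et al. [2022] obtained an approximation scheme for knapsack from scaled cells. Other analyses concern specially designed behavior spaces [Schmidbauer et al., 2024; Dang et al., 2024]. In multi-objective optimization, Horoba and Neumann [2008] showed that grouping objective vectors into boxes can both help and hurt. To our knowledge, no approximation bounds were known for MAP-Elites with merged cells on submodular maximization or set cover.

In this paper, we keep the behavior descriptors, objectives, mutation and strict selection of Qian et al., and give the cells a constant width $g\ge2$. For monotone submodular maximization, the outcome is described by

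$$
\rho(\theta)=\begin{cases}1/2,&0\le\theta\le1/2,\\ 1-\theta e^{1-2\theta},&1/2\le\theta\le1,\end{cases}
$$

which rises from the local search ratio $1/2$ to the greedy ratio $1-1/e$. Suppose that the empty set is an initial solution and the budget is sufficiently large. For $2\le r\le g$, MAP-Elites reaches $\rho(r/g)-\epsilon$ in $O(n^{r+1})$ expected time (**Theorem 1**). Our main result is the matching lower bound: for $1\le r<g$, there are instances with a large constant budget on which exceeding $\rho(r/g)+\epsilon$ takes $\Omega(n^{r+2})$ time with probability at least $1-\epsilon$ (**Theorem 2**). This determines the worst-case running time (**Corollary 1**). For $g=4$, for example, the ratio $0.54$ takes $\Theta(n^4)$ time and the ratio $0.55$ takes $\Theta(n^5)$.

For set cover, we construct instances with $n=\mathrm{poly}(m)$ sets on which randomly initialized MAP-Elites, with probability $1-o(1)$, needs time exponential in $m$ to get a ratio below $2^{m+1}/m$. If $g$ is required to divide $m+1$, our bound is $n^{\Omega(\log n)}$ instead (**Theorem 3**). On the same instances, $(\mu+1)$-EA with any $\mu\le m+1$ finds the optimum in $O(n^3)$ time with probability $1-o(1)$ (**Theorem 4**). Thus, merging cells in pairs is enough to obtain a separation in the opposite direction to the known one.

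Section 2 fixes the algorithms, Sections 3 and 4 treat the two problems, and Section 5 concludes.

## 2 Preliminaries

We identify $x\in\{0,1\}^n$ with a subset of $n$ items and write $|x|$ for its size. Bit-wise mutation flips each bit independently with probability $1/n$.

### 2.1 MAP-Elites Algorithm

Let $b(x)$ be a non-negative integer behavior descriptor. MAP-Elites *with width $g$* assigns $x$ to cell $\lfloor b(x)/g\rfloor$. Each cell of the archive stores at most one solution, its *elite*. A solution is *accepted*, and becomes the elite, if its cell is empty or it is strictly better than the current elite.

The algorithm first offers its initial solutions to the archive. In each subsequent iteration, it mutates a uniformly chosen elite and offers the offspring. The case $g=1$ is the algorithm of Qian et al. [2024].

### 2.2 $(\mu+1)$-EA

$(\mu+1)$-EA starts with $\mu$ uniformly random solutions. In each iteration it mutates a uniformly chosen member. The offspring replaces a worst member if it is strictly better than that member.

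### 2.3 Algorithm Settings and Performance Measurement

Running time is the number of objective evaluations. In Section 4, all initial solutions are uniformly random.

In Section 3, MAP-Elites is *seeded*: its initial solutions are the empty set $\mathbf 0$ and at most $n+1$ uniformly random solutions (possibly none). Starting from $\mathbf 0$ is customary in subset selection [Qian et al., 2015; Crawford, 2021]. It removes the slow descent to the first cell identified by Bossek and Sudholt [2023], so our lower bound has a different cause from theirs.

We use two elementary facts. First, if a parent has $a+i$ 1-bits in some set of positions, its offspring has at most $a$ there with probability at most

$$
\binom{a+i}{i}n^{-i}\le\Big(\frac{a+1}{n}\Big)^i. \tag{1}
$$

Second, suppose that in every iteration up to a stopping time, the conditional probability of a bad event is at most $\xi$ times that of a good event, and that at most $t$ good events can occur. Summing the conditional probabilities shows that a bad event occurs by that time with probability at most $t\xi$. We call this the *race argument*.

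## 3 Monotone Submodular Maximization with a Size Constraint

A set function $f$ is monotone if $f(x)\le f(y)$ whenever $x\subseteq y$. It is submodular if $f(x\cup\{v\})-f(x)\ge f(y\cup\{v\})-f(y)$ whenever $x\subseteq y$ and $v\notin y$. We assume $f(\mathbf 0)=0$.

**Definition 1.** Given a monotone submodular function $f$ on $n$ items and a budget $k\le n$, maximize $f(x)$ subject to $|x|\le k$. The optimal value is $\mathrm{OPT}$.

As in [Qian et al., 2024], infeasible solutions receive the value $-1$, and $b(x)=|x|$. The largest size in cell $\ell$ is $s_\ell=(\ell+1)g-1$. An elite of this size is *full*. Let $L$ be the largest index with $s_L\le k$.

### 3.1 Upper Bound for MAP-Elites

Theorem 1 combines two ways of making progress. Swaps inside a cell imitate local search, whose ratio was determined by Nemhauser et al. [1978]. Moving to the next cell allows $r$ greedy additions, but may use up $g$ units of the budget. We apply the first method in one cell and the second from there on. The idea of following random optimal items, instead of greedy items, is taken from Crawford [2021].

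**Theorem 1.** *Fix integers $2\le r\le g$ and $\epsilon\in(0,1)$. For every monotone submodular $f$ and every $k\ge4g/\epsilon$, MAP-Elites with width $g$, started from any archive in which cell $0$ is occupied, finds a feasible $x$ with*

$$f(x)\ge(\rho(r/g)-\epsilon)\cdot\mathrm{OPT}$$

*in $O(n^{r+1})$ expected time.*

**Proof.** Assume $\mathrm{OPT}=1$, and let $x^*$ be optimal with $|x^*|=k$. The function $\bar f=\min\{f,1\}$ is monotone and submodular. Put $u=1-\bar f$. The mean of a submodular function over the $q$-subsets of a fixed set is concave in $q$. Hence, for a uniformly random $q$-subset $Z$ of $x^*$ and a uniformly random $v\in x$,

$$
\mathbb E\,u(x\cup Z)\le\Big(1-\frac qk\Big)u(x),\qquad
\mathbb E\,\bar f(x\setminus\{v\})\ge\Big(1-\frac1{|x|}\Big)\bar f(x). \tag{2}
$$

Let $\theta=r/g$ and $t_0=\min\{1,1/\theta-1\}$. Choose $\ell\le L$ with $|s_\ell-t_0k|\le g$, and write $s=s_\ell$. We maintain a pointer, initially at cell $0$. A *trial* modifies the current elite $x$ at the pointer, offers the result to the archive, and moves the pointer to the cell of the result. From then on, the elite of that cell is at least as good as the result. A round has two phases.

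Phase (1) consists of $\lceil k\ln(4/\epsilon)\rceil$ trials. Each deletes a random item of $x$ if $|x|=s$, and then, in either case, inserts a random item of $x^*$. The pointer stays in cells $0,\dots,\ell$. By Eq. (2), the expected $\bar f$-value of the result is at least

$$(1-1/k)(1-1/s)\bar f(x)+1/k.$$

This recursion has the fixed point $s/(s+k-1)$ and contracts by a factor at most $1-1/k$. The phase therefore ends with $\mathbb E\,u\le k/(k+s)+\epsilon/4$.

Phase (2) consists of $L-\ell$ trials, each inserting a random $r$-subset of $x^*$. A trial raises the pointer by at most one, so all results are feasible. With $F(t,t')=e^{-\theta(t'-t)}/(1+t)$, Eq. (2) shows that the phase ends with

$$
\mathbb E\,u\le F(s_\ell/k,s_L/k)+\epsilon/4\le1-\rho(\theta)+3\epsilon/4 .
$$

The last step uses $F(t_0,1)=1-\rho(\theta)$, $2g/k\le\epsilon/2$, and the fact that both partial derivatives of $F$ have absolute value at most $1$ on $0\le t\le t'$. By Markov's inequality, a round reaches the desired ratio with probability at least $\epsilon/8$.

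It remains to find the trials inside a run. Every outcome of a trial has Hamming distance $i\le r$ from $x$. If $i=r$, its probability in the trial is at most $1/k$. An iteration selects $x$ and creates this outcome with probability at least $n^{-i}/(4(n+1))$. Thus, each iteration can be coupled to perform the next trial with probability $k/(4(n+1)n^r)$. A round has $O(k)$ trials and takes $O(n^{r+1})$ expected time. Cell $0$ stays occupied, so rounds can be repeated, and at most $8/\epsilon$ are needed in expectation. $\square$

### 3.2 Lower Bound for MAP-Elites

A matching instance must stop all cells at once, and the algorithm must enter this state by itself. We start from the geometric construction on which the greedy ratio is tight (cf. [Cornuéjols et al., 1977]). It has columns of decreasing mass, and each optimal item covers a $1/k$ share of every column.

Cell $\ell$ will first cover $c_\ell$ columns, using one item per column. It then spreads the same coverage over all its $s_\ell$ items, through swaps that earn a tiny reward. We call this *locking*. Afterwards, every item is too valuable to be exchanged. Items have different numbers of copies, so that these steps tend to happen in the right order.

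Fix $1\le r<g$, $\theta=r/g$ and $\delta\in(0,1)$. Let $k=s_L$ be sufficiently large in terms of $g$ and $\delta$. Until the end of Lemma 1, asymptotic notation refers to $k\to\infty$. Define

$$
h(t)=\int_0^t\max\Big\{\theta,\frac1{1+\tau}\Big\}d\tau,\qquad
c_\ell=\min\big\{s_\ell,\ \lceil k(h(s_\ell/k)+3\delta)\rceil\big\}.
$$

Then $\rho(\theta)=1-e^{-h(1)}$ and $h(t)\ge\ln(1+t)$. Since $h'\ge r/g$,

$$c_{\ell+1}\ge c_\ell+r. \tag{3}$$

Let $\lambda=e^\delta/k$, $w_j=\lambda(1-\lambda)^{j-1}$, and $H(a)=\sum_{j=1}^aw_j=1-(1-\lambda)^a$.

For a level $\ell\le L$, abbreviate $s=s_\ell$, $c=c_\ell$, $z=(1-\lambda)^c$ and $w=w_{c+1}=\lambda z=\Theta(1/k)$. Suppose that $c<s$. Then $c\ge3\delta k>r$ and $z\le e^{-3\delta}/(1+s/k)$. In particular, $e^\delta w\le1/k$. The quantity $\Sigma=\sum_{j\le c-r}(w_j-w)$ is at least $1-z-cw-r\lambda$, so

$$
\Sigma-(s-c)e^\delta w\ \ge\ 1-z(1+e^{2\delta}s/k)-r\lambda\ \ge\ 1-e^{-\delta}-r\lambda=\Omega(1).
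$$

Consequently, the numbers $\pi_j=e^\delta w\,(w_j-w)/(\Sigma w_j)$, for $j\le c-r$, satisfy

$$
\pi_j=O(1/k),\qquad (s-c)\pi_j\le1-\frac w{w_j},\qquad \sum_{j\le c-r}w_j\pi_j=e^\delta w. \tag{4}
$$

**Example 1.** Take independent random variables $J,Y,Y_0,\dots,Y_L$, where $P(J=j)=w_j$ for $j\ge1$ and the others are uniform on $[0,1)$. The event $\{J=j\}$ is *column $j$*, and the probability of an event is its *mass*. Items are copies of the following events, called *types*.

- Column types $G_j=\{J=j\}$, for $1\le j\le c_L$.
- Optimal types $Q_i=\{(i-1)/k\le Y<i/k\}$, for $1\le i\le k$.
- For each level $\ell$ with $c<s$, the *lock types*
$$
\begin{aligned}
D_{\ell,i}&=\{J\le c-r,\ (i-1)\pi_J\le Y_\ell<i\pi_J\}, &&1\le i\le s-c,\\
G_{\ell,j}&=\{J=j,\ Y_\ell\ge(s-c)\pi_j\}, &&1\le j\le c-r.
\end{aligned}
$$

List the column types in order, insert the lock types of level $\ell$ directly after $G_{c_\ell}$, and put the optimal types last. The position of a type is its *rank*. If there are $K$ types, the type of rank $i$ has $N^{2K-i}$ copies, where $N$ is a large constant. All other items are *fillers*, which represent the empty event. Let $\mathrm{cov}(x)$ be the mass of the union of the items in $x$.

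*Stage $0$* of level $\ell$ consists of $G_1,\dots,G_c$ and $s-c$ fillers. If $c<s$, stages $1,2,\dots$ arise by one replacement each. First the fillers are replaced by $D_{\ell,1},\dots,D_{\ell,s-c}$, and then $G_j$ is replaced by $G_{\ell,j}$ for $j=1,\dots,c-r$. Any choice of copies and fillers is allowed. Let $\beta(x)=p$ if $x$ is stage $p$ of some level, and $\beta(x)=0$ otherwise. The objective is

$$f(x)=\mathrm{cov}(x)+\eta\big(\sqrt{|x|}+\eta'\beta(x)\big),$$

for small constants $\eta,\eta'>0$ that do not depend on $N$ or $n$.

The square root is strictly increasing and strictly concave, while $\beta$ is at most $k$ and vanishes on sets larger than $k$. So for small $\eta'$, the term in parentheses is monotone and submodular, and hence so is $f$. Moreover, $\mathrm{cov}$ takes finitely many values. For small $\eta$ and $\eta'$, feasible solutions are therefore compared lexicographically by $(\mathrm{cov}(x),|x|,\beta(x))$. The optimal types give $\mathrm{OPT}\ge1$.

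Every stage of level $\ell$ has size $s_\ell$ and covers exactly the first $c_\ell$ columns. Stage $p$ contains exactly $p$ lock items. We call the last stage *finished*; this is stage $0$ if $c=s$. Its items partition the first $c_\ell$ columns.

**Theorem 2.** *Fix integers $1\le r<g$ and $\epsilon\in(0,1)$. For every sufficiently large constant $k$ with $g\mid k+1$, there is $\kappa>0$ such that the following holds for all sufficiently large $n$. There is a monotone submodular function on $n$ items (Example 1) on which seeded MAP-Elites with width $g$, with probability at least $1-\epsilon$, finds no feasible $x$ with*

$$f(x)>(\rho(r/g)+\epsilon)\cdot\mathrm{OPT}$$

*within $\kappa n^{r+2}$ iterations.*

The proof uses three lemmas. The first bounds what a few items can gain.

**Lemma 1.** *In Example 1:*

1. *For $a\ge0$ and $q\le r$, any $q$ items cover mass at most $H(a+q)-H(a)$ beyond column $a$.*
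2. *Deleting $p\le r$ items from a finished solution of level $\ell$ and adding at most $p$ items gives coverage at most $H(c_\ell)$.*

**Proof.** Call the types $G_j$ and $G_{\ell,j}$ *narrow*, and the types $Q_i$ and $D_{\ell,i}$ *thin*.

(1) We have $w_{j+a}-w\le(1-\lambda)^a(w_j-w)$. So at most a $(1-\lambda)^a$ fraction of the mass of $D_{\ell,i}$ lies beyond column $a$. The same holds for $Q_i$, and both have mass at most $1/k$. Hence a thin item covers at most

$$(1-\lambda)^a/k\le w_{a+r} \tag{5}$$

beyond column $a$. Any $q'$ narrow items cover at most $w_{a+1}+\dots+w_{a+q'}$ there. Adding these bounds proves the claim.

(2) Discard the added fillers. An added thin item of level $\ell$ either duplicates a type that is present, and is discarded, or restores a deleted type, and is canceled against that deletion. So we may assume that neither kind of item is added.

Let $\mathcal J$ be the set of columns $j\le c$ that contain an added narrow item. The finished solution has one narrow item in each of its columns. Thus, at least $p-|\mathcal J|$ deleted items are not narrow items in a column of $\mathcal J$. Each of them has mass at least $w$ outside these columns. Indeed, by Eq. (4), a narrow one has mass at least $w$, and a thin one has mass $e^\delta w-O(1/k^2)\ge w$ outside any $r$ columns. The deleted items are disjoint. So after the deletions and the narrow additions in $\mathcal J$, the coverage is at most $H(c)-(p-|\mathcal J|)w$.

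At most $p-|\mathcal J|$ additions remain, and it suffices to show that each gains at most $w$. This is clear for a narrow item beyond column $c$. A remaining thin item gains at most $e^{-\delta}w$ beyond column $c$, by Eq. (5). Its conditional probability given $(J,Y_\ell)$ is $O(1/k)$, while the deleted items are determined by $(J,Y_\ell)$ and have total mass $O(1/k)$. Its total gain is therefore at most $e^{-\delta}w+O(1/k^2)\le w$. $\square$

From now on, $k$ is fixed and $n\to\infty$. The *cost* of a mutation is the number of deleted items plus the number of added non-fillers. A mutation is *cheap* if its cost is at most $r$. The *rate* of a class of mutations is its probability under mutation, summed over all elites as parents. Since parents are chosen uniformly, probabilities within one iteration are proportional to rates.

**Lemma 2.** *For fixed $N$, the probability that a mutation of cost more than $r$ creates a feasible offspring within $\kappa n^{r+2}$ iterations is $O(\kappa)+o(1)$.*

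**Proof.** By Eq. (1), a parent above cell $L+1$ has a feasible offspring with probability $O(n^{-g-1})=O(n^{-r-2})$. A parent in cells $0,\dots,L+1$ undergoes a mutation of cost more than $r$ with probability $O(n^{-r-1})$. It suffices to show that the latter parents are selected $O(n+\kappa n^{r+1})$ times in expectation.

While fewer than $n/(4g)$ cells are occupied, the lowest empty cell is filled by adding any $g$ items to the elite below it. This has rate $\Omega(1)$, whereas selecting one of the cells $0,\dots,L+1$ has rate $O(1)$. So this period contains $O(n)$ such selections in expectation. Afterwards, such a selection has probability $O(1/n)$ per iteration. $\square$

Call the archive *regular* if it meets three conditions.

- **(R1)** Cell $L+1$ holds a solution consisting of fillers.
- **(R2)** Each cell $\ell\le L$ holds either a *plain* solution, made of one copy each of $G_1,\dots,G_{a_\ell}$ and some fillers, with $0\le a_\ell\le c_\ell$, or a stage $p\ge1$ of level $\ell$. In the latter case, put $a_\ell=c_\ell$.
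- **(R3)** If the elite of cell $\ell\le L$ is not plain, then $a_{\ell'}\ge a_\ell+2$ for all $\ell<\ell'\le L$.

All solutions of cell $L+1$ have value $-1$, so its elite never changes. Below, "accepted" means accepted into a cell $\ell\le L$.

**Lemma 3.** *In a regular archive, the rate of cheap accepted mutations that destroy regularity is at most $O(1/N)+o(1)$ times the rate of those that preserve it. The constant in $O(1/N)$ does not depend on $N$.*

**Proof.** Consider a parent in cells $0,\dots,L+1$. The probability of a cheap mutation that deletes $p$ prescribed items and adds non-fillers of ranks $i_1,\dots,i_q$ is

$$O\Big(n^{-p-q}\prod_{j=1}^qN^{2K-i_j}\Big). \tag{6}$$

If these types are distinct and absent from the parent, Eq. (6) is tight, even if the number of added fillers (at most $k$) is prescribed. The constants do not depend on $N$. A mutation of higher cost is thus negligible compared with such a mutation of lower cost.

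*Case 1: some elite in cells $0,\dots,L$ is not full, or $a_\ell>a_{\ell'}$ for some $\ell<\ell'$.* Adding only fillers then gives an accepted offspring at rate $\Omega(1)$, and cheap mutations of positive cost have rate $o(1)$. A non-plain elite is full and, by (R3), covers less than all higher feasible elites. So every accepted mutation of cost $0$ has a plain parent and preserves regularity.

In the remaining cases, all feasible elites are full and $a_0\le\dots\le a_L$. We claim that every cheap accepted mutation is one of the following.

- An *ascent*: the parent is in a lower cell, and the offspring has strictly larger coverage than the elite it replaces.
- An *exchange*: it deletes at least one item and adds at least one non-filler, and it stays in its cell or goes from cell $L+1$ to cell $L$.

Any other downward move needs at least $g>r$ deletions. A move within a cell, or out of cell $L+1$, needs a deletion. If it adds no non-filler, it improves on the elite in none of coverage, size and $\beta$. Finally, an offspring from a lower cell that only ties in coverage in cell $\ell'$ must be a stage $p\ge1$ of level $\ell'$ to be accepted. It then contains $G_{c_{\ell'}-r+1},\dots,G_{c_{\ell'}}$ and a lock item of level $\ell'$. By Eq. (3), the parent has none of these $r+1$ types. This proves the claim.

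Let $q=1+\min_{\ell<\ell'}(a_{\ell'}-a_\ell)$.

*Case 2: $q\le\min\{r,2\}$.* By Lemma 1(1), an ascent adds at least $q$ non-fillers. An ascent of cost $q$ goes from $\ell$ to $\ell'$ with $a_{\ell'}=a_\ell+q-1$. For any such pair, the parent is plain by (R3). Adding $G_{a_\ell+1},\dots,G_{a_\ell+q}$ and suitably many fillers is accepted, and preserves regularity by Eq. (3).

Every other choice of types in an ascent of cost $q$ from this parent has a larger sum of ranks. To see this, note that $G_j$ has the least rank among the types meeting a column $j$ or later. For $q=1$, the added item must meet a column beyond $a_\ell$. For $q=2$, both items must do so by Lemma 1(1), and one must meet a column beyond $a_\ell+1$. By Eq. (6), these other ascents are less likely by a factor $\Omega(N)$.

If $q=2$, exchanges of cost $2$ have rate $O(N^{2K-1}/n^2)$, while the regular ascent has rate $\Omega(N^{2K}/n^2)$. All remaining accepted mutations cost more than $q$.

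*Case 3: $q>\min\{r,2\}$.* If $r=1$, no cheap mutation is accepted. Let $r\ge2$.

Suppose first that all cells $0,\dots,L$ are finished. Lemma 1(1) and Eq. (3) exclude cheap ascents. Lemma 1(2) excludes cheap exchanges within a cell, because size and $\beta$ are already maximal. A cheap offspring of cell $L+1$ covers at most $H(r)<H(c_L)$. Again no cheap mutation is accepted.

Otherwise, let $\ell$ be the lowest unfinished cell. If $a_\ell<c_\ell$, its elite has a filler; let $v=G_{a_\ell+1}$ and consider replacing a filler by $v$. If $a_\ell=c_\ell$, consider the replacement leading to the next stage, and let $v$ be the type it adds. This exchange has cost $2$ and is accepted. It preserves regularity, since $q\ge3$ ensures (R3).

Ascents now cost at least $3$. An exchange of cost $2$ from cell $L+1$ covers at most $H(1)<H(a_L)$. By Eq. (6), it remains to examine exchanges of cost $2$ within a cell that add a type of rank at most that of $v$.

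- In cells below $\ell$, they are rejected by Lemma 1(2).
- In a cell $\ell'>\ell$, the added type lies in the first $a_\ell+1\le a_{\ell'}$ columns and is not a lock type of level $\ell'$. Neither coverage nor $\beta$ increases, so they are rejected.
- In cell $\ell$, coverage can only increase by adding $v=G_{a_\ell+1}$. As the $w_j$ decrease, the deleted item must then be a filler, and the offspring is plain. If instead coverage is unchanged and $\beta$ increases, the offspring is a stage of level $\ell$. Both outcomes are regular. $\square$

**Proof of Theorem 2.** As $k\to\infty$,

$$H(c_L)\le1-\exp\big(-e^\delta(h(1)+3\delta)\big)+o(1).$$

Choose $\delta$ small, then $k$ large, then $\eta$ small, so that every elite of a regular archive has value at most $\rho(\theta)+\epsilon$.

With probability $1-o(1)$, all random initial solutions lie above cell $L+1$. Consider the period until cells $0,\dots,L$ are full and cell $L+1$ is occupied. During it, some mutation of cost $0$ and rate $\Omega(1)$ fills or improves one of these cells, and this can happen only $O(1)$ times. Mutations of positive cost into these cells have total rate $o(1)$, using Eq. (1) for the higher parents. By the race argument, with probability $1-o(1)$, only fillers enter these cells in this period. The archive is then regular, with all $a_\ell=0$.

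Every accepted mutation strictly increases the value of an elite. So the number of accepted mutations that preserve regularity is bounded independently of $N$ and $n$. By Lemma 3 and the race argument, the probability that regularity is first destroyed by a cheap mutation is $O(1/N)+o(1)$. Choose $N$ to make this at most $\epsilon/3$. By Lemma 2, choose $\kappa$ so that a mutation that is not cheap creates a feasible offspring within $\kappa n^{r+2}$ iterations with probability at most $\epsilon/3$.

Hence, with probability at least $1-\epsilon$, no elite exceeds $\rho(\theta)+\epsilon$ in this time. A rejected solution is no better than an elite, and $\mathrm{OPT}\ge1$. $\square$

Applying Theorem 1 with $r$ and Theorem 2 with $r-1$ gives the following.

**Corollary 1.** *Fix integers $2\le r\le g$ and a ratio $\alpha$ with $\rho((r-1)/g)<\alpha<\rho(r/g)$. Let $k_0$ be a sufficiently large constant. Over monotone submodular instances with $k\ge k_0$, the worst-case expected time of seeded MAP-Elites with width $g$ to reach the ratio $\alpha$ is $\Theta(n^{r+1})$.*

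In particular, beating $1/2$ by any constant takes $\Omega(n^{\lfloor g/2\rfloor+2})$ time in the worst case. Fixed ratios just below $1-1/e$ take $\Theta(n^{g+1})$ time.

## 4 Set Cover

**Definition 2.** Given a ground set $U$ of $m$ elements and $n$ subsets of $U$ with positive weights, find a selection $x$ that covers $U$ and has minimum total weight $w(x)$.

Let $c(x)$ be the number of covered elements. As in [Qian et al., 2024], $b(x)=c(x)$, and both algorithms minimize $w(x)+\Lambda(m-c(x))$, where $\Lambda$ exceeds $n$ times the largest weight. Solutions are thus compared by coverage first and by weight second. Call a coverage value a *top* if it is the largest in its cell, that is, if it equals $m$ or is $-1$ modulo $g$.

In our instance, no proper part of the optimum has top coverage. We use sets $A'_1,\dots,A'_d$ with union $U_1$, where $|U_1|\ge gd$. Each set must have a *private* element, lying in none of the others, and the union of any fewer than $d$ of them must have size divisible by $g$. We consider two such families, with $g$ fixed and $d\to\infty$.

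- **(a)** The sets are disjoint and have size $g$.
- **(b)** For every non-empty $I\subseteq\{1,\dots,d\}$, create elements that lie in exactly the sets $A'_i$ with $i\in I$: one if $|I|$ is even, and $g-1$ if $|I|$ is odd.

In (b), omitting a non-empty index set $I_0$ leaves $\sum_{\emptyset\ne I\subseteq I_0}(-1)^{|I|}=-1$ elements uncovered, modulo $g$. In particular, $|U_1|\equiv-1$, and the divisibility condition follows.

**Example 2.** Let $U=U_1\cup U_2$, where $U_2$ consists of $d$ new disjoint blocks of $g$ elements. Order $U$ with $U_1$ first. Put $W=2^m$ and $n=m^{45}$. The *light* sets are as follows.

| Set | Range | Weight | Copies |
|---|---|---|---|
| $A_i=A'_i\cup(\text{block }i)$ | $1\le i\le d$ | $2$ | $1$ |
| $B_t=$ the first $t$ elements | $g\le t<\lvert U_1\rvert+g$, $t\equiv-1\pmod g$ | $W$ | $m^4$ |
| $C=U_2$ | | $1$ | $m^4$ |
| $P_j=A_1\cup\dots\cup A_j$ | $1\le j<d$ | $W+3j$ | $m^{12}$ |

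The remaining sets are *heavy*. Each equals $U$ and weighs one more than all light sets together.

In (a), $d=m/(2g)$. In (b), $d=\Theta(\log m)$ and $g\mid m+1$, so all cells have the same width. There are at most $m^{13}$ light sets, and at most $m^5$ of them are not copies of some $P_j$. No $B_t$ contains a whole block.

A cover of weight below $W$ must contain every $A_i$, because of the private elements. Hence $\mathrm{OPT}=2d\le m/2$, and a cover missing some $A_i$ has ratio at least $2^{m+1}/m$.

Lemma 4 shows that both algorithms begin in the same way. As long as all generated solutions are covers, MAP-Elites stores one solution and behaves like $(\mu+1)$-EA with $\mu=1$. Put $y=n^{1/3}=m^{15}$.

**Lemma 4.** *Consider either algorithm on Example 2, with at most $m+1$ uniformly random initial solutions.*

1. *Suppose that all stored solutions are covers, and that one of them, $x$, has at most $y$ heavy sets and is strictly better than all that differ from it. With probability $1-O(\mu^2y/n)$, copies of $x$ take over the population. Success or failure is decided in $O(\mu^2)$ expected iterations.*
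2. *With probability $1-o(1)$, within $O(n^3)$ iterations, all stored solutions become the same single heavy set, and every solution generated until then contains a heavy set.*

**Proof.** (1) Call an offspring *disturbing* if it has at most $y$ heavy sets and does not arise from its parent by adding zero or more heavy sets. This has probability at most $2y/n$. Indeed, Eq. (1) applies if the parent has more than $y$ heavy sets, and otherwise one of at most $2y$ bits must flip.

Every other offspring is a cover that equals $x$ or is worse than $x$. A new copy of $x$ appears with probability at least $1/(4\mu)$ per iteration, and fewer than $\mu$ copies are needed. By the race argument, a disturbing offspring appears earlier with probability $O(\mu^2y/n)$.

(2) With probability $1-o(1)$, all initial solutions have more than $y$ heavy sets, and no mutation in the first $n^3$ iterations flips $y/2$ or more bits. Among covers, fewer heavy sets is better. Their minimum number decreases with probability at least $1/(e\mu n)$ per iteration. So with probability $1-o(1)$, a first solution $x$ with at most $y$ heavy sets appears within $n^3$ iterations, and it has at least $y/2$ of them. Part (1) applies to it.

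Suppose that all stored solutions equal $x$. An offspring is rejected if it deletes nothing, or if it deletes one set and adds a heavy one. Each single deletion with no other flip has the same probability, at least $1/(en)$. Any remaining mutation deletes a set and flips a second bit that is light or belongs to $x$. This has probability at most $2y|x|/n^2$. So with probability $1-O(y/n)$, the first offspring of the last two kinds deletes one uniformly random set. If a heavy set remains, this offspring is accepted, and part (1) applies again.

There are at most $2y$ such rounds, each of expected length $O(n)$. Up to an error probability $O(\mu^2y^2/n)=o(1)$, the sets of $x$ are therefore deleted in uniformly random order as long as a heavy set remains. The last set in this order is heavy with probability at least $1-2m^{13}/y=1-o(1)$. $\square$

### 4.1 Analysis of MAP-Elites

We show that the sets $B_t$ and $C$ occupy the archive before any $A_i$ is tried again. A part of the optimum is then rejected by every cell, however light it is.

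**Theorem 3.** *Fix $g\ge2$. On Example 2, MAP-Elites with width $g$ and at most $m+1$ uniformly random initial solutions, with probability $1-o(1)$, finds no cover of ratio below $2^{m+1}/m$ within $n^{d-1}$ iterations. This is $2^{\Omega(m\log m)}$ iterations for family (a), and $n^{\Omega(\log n)}$ for family (b), where $g\mid m+1$.*

**Proof.** By Lemma 4, we may assume that the archive consists of a single heavy set. The comparison of mutations in the proof of Lemma 4(2) shows that the next accepted solution is $\mathbf 0$ with probability $1-o(1)$. Every set has at least $g$ elements, so $\mathbf 0$ stays in cell $0$ forever.

For every other cell, with top $t$, define its *target*, up to the choice of copies, as

$$
\begin{cases}
\{B_t\},&t<|U_1|+g,\\
\{B_{t-gd},C\},&|U_1|+g\le t<m,\\
\{B^*,C\},&t=m,
\end{cases}
$$

where $B^*\supseteq U_1$ is the largest of the sets $B_t$. The target covers exactly $t$ elements.

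Consider a solution in this cell that is at least as good as the target and misses some $A_i$. It has coverage $t$ and weight at most $W+1$. If it consisted only of sets $A_i$ and copies of $C$, its coverage would be divisible by $g$ and smaller than $m$, and so would not be a top. It is therefore a single set $B_{t'}$, possibly together with $C$. Its coverage and weight then force it to be the target. Thus, a target is the unique best solution of its cell among those that miss some $A_i$.

Suppose that no bit of an $A_i$ has been flipped since $\mathbf 0$ appeared. If a target is missing, then some missing target can be created by adding one set to $\mathbf 0$ or to a stored target. This happens with probability at least $m^4/(en(m+1))$ per iteration, while a bit of some $A_i$ flips with probability at most $d/n$. By the race argument, all targets are stored before such a flip with probability $1-O(m^2d/m^4)=1-o(1)$.

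From then on, changing the archive or generating a cover of ratio below $2^{m+1}/m$ requires adding all of $A_1,\dots,A_d$ in one mutation. This has probability $n^{-d}$ per iteration, and a union bound completes the proof. $\square$

### 4.2 Analysis of $(\mu+1)$-EA

$(\mu+1)$-EA rejects the empty set, so it cannot assemble $\{B^*,C\}$ one set at a time. Instead, it follows the sets $P_j$ to the optimum.

**Theorem 4.** *On Example 2, with either family, $(\mu+1)$-EA with $1\le\mu\le m+1$ finds the optimum within $O(n^3)$ iterations with probability $1-o(1)$.*

**Proof.** Write $P_d$ for a heavy set. Let $x_j=\{P_j,A_{j+1},\dots,A_d\}$ for $1\le j\le d$, up to the choice of copies, and let $x_0$ be the optimum. By Lemma 4, we may start from a population of copies of $x_d$.

Suppose that the population consists of copies of $x_j$. An improving offspring adds no heavy set. It must also delete $P_j$. Otherwise it deletes some $A_i$ and saves at most $2d<W$, which cannot pay for another set covering a private element of $A'_i$.

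Let $j\ge2$. Deleting $P_j$ uncovers blocks $1,\dots,j$ and the private elements of $A'_1,\dots,A'_j$. A single set covering all of these is some $P_i$ with $i\ge j$, which is not lighter. So an improvement flips at least three bits.

Consider an improvement with exactly three flips that adds some $P_i$. If $i\ge j$, its third flip must delete one of $A_{j+1},\dots,A_d$. The result is not a cover if $i=j$, and is heavier if $i>j$. Hence $i<j$. The third flip must then cover block $j$ and a private element of $A'_j$, so it adds $A_j$. This forces $i=j-1$, and the offspring is $x_{j-1}$.

Thus, $x_{j-1}$ is generated with probability at least $m^{12}/(en^3)$, while all other improvements together have probability at most

$$\frac{(m^5)^2}{n^3}+\frac{(m^{13})^3}{n^4}=O\Big(\frac{m^{10}}{n^3}\Big).$$

For $j=1$, the only improvement with two flips replaces $P_1$ by $A_1$, and has probability at least $1/(en^2)$. All other improvements have total probability at most $m^{26}/n^3$.

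In both cases, the next accepted solution is $x_{j-1}$ with probability $1-O(m^{-2})$. By Lemma 4(1), it takes over with probability $1-O(m^{-2})$. All $d\le m$ steps therefore succeed with probability $1-o(1)$. Their total expected length, up to the first failure, is $o(n^3)$, and Markov's inequality gives the time bound. $\square$

With width $1$, MAP-Elites reaches the ratio $\ln m+1$ in $O(mn(m+\log n+\log(w_{\max}/w_{\min})))$ expected time, where $w_{\max}$ and $w_{\min}$ are the extreme weights [Qian et al., 2024, Theorem 3]. This is polynomial on Example 2. With a single cell and one initial solution, MAP-Elites is $(1+1)$-EA, which succeeds by Theorem 4. So on family (a), an intermediate resolution is exponentially slower, in $m$, than both extremes.

## 5 Conclusion and Discussion

The known approximation guarantees of MAP-Elites depend on the resolution of its archive. Inside a merged cell, selection favors the solution that is larger or covers more, even when a smaller one is the better stepping stone. For monotone submodular maximization with a seeded start and a large budget, the resulting loss is exactly described by $\rho$. For set cover with the penalty objective, width $2$ already removes the guarantee, on instances that $(\mu+1)$-EA solves.

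Our lower bounds use strict selection, and Theorem 2 uses a constant width and a large constant budget. We have not determined the trade-off for widths or budgets that grow polynomially with $n$, or for approximately submodular functions. It would also be useful to know how much of the loss can be avoided by ranking the solutions of a cell in a way that accounts for their position within it.
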